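# Worst-case complexity of the primal-dual nonlinear rescaling method with extrapolated modified barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual nonlinear rescaling method with dynamic scaling parameter update (PDNRD) has asymptotic order 1.5. We determine how long the preceding phase can last for quadratically extrapolated modified barriers with $\psi'(t)=(1+t)^{-b}$ for $t\ge0$, where $b\ge1$. For every setting of the parameters and every large $S$ we construct a convex polynomial program in $S+2$ variables, with $O(S)$-bit coefficients, that satisfies the standard second order optimality conditions. From a specified starting point the method, in exact arithmetic, needs at least $2^{(1+b)^S}$ Newton steps to reach an accuracy $2^{-O(S)}$. In terms of the accuracy $\varepsilon$ this gives $\exp(\varepsilon^{-p+o(1)})$ steps, where $p=\ln(1+b)/\ln(1/\gamma)$ and $\gamma$ is the reduction factor required for a multipliers update. With three implementation details fixed, we prove an upper bound with the same exponent for smooth convex problems that have a Slater point, polynomially bounded data and an objective growing at least quadratically. A lower safeguard on the multipliers makes the bound polynomial on this class.

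**Key words.** Nonlinear rescaling, primal-dual, multipliers method, scaling parameter, complexity, lower bound.

## 1. Introduction

Nonlinear rescaling (NR) methods are valued for two features. They can work with a moderate scaling parameter, and they have a "hot start", after which very few Newton steps are needed per multipliers update (see [10], [11], [13]). Griva and Polyak [6] tied the scaling parameter to a merit function and obtained the globally convergent PDNRD method with asymptotic order 1.5. Polyak [12] later reached order 2 with a related method. These rates describe the final phase. They leave open what it costs to get there, although the reported step counts are small and often almost independent of the problem size [6], [13].

For neighboring methods this cost is moderate. Birgin and Martínez [3] and Grapiglia and Yuan [5] proved bounds polynomial in $1/\varepsilon$ for quadratic augmented Lagrangians with adaptive penalties, given suitable inner solvers. Hamad and Hinder [7] obtained a polynomial bound for a line search interior point method on convex problems. Laude [9] bounded the Newton work of Bregman proximal multipliers methods under generalized self-concordance and metric subregularity. We know of no global complexity bound, upper or lower, for PDNRD.

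In this paper we show that the global convergence result of [6] cannot be strengthened to a polynomial bound, and we find the bound that holds instead. We consider the extrapolated modified barriers (3.1). They include the transformation used for the computations in [6], which corresponds to $b=1$.

The first result is a family of nondegenerate convex problems on which both the scaling parameter and the number of Newton steps are doubly exponential in the dimension. The problems have $O(\log(1/\varepsilon))$ variables and coefficients of magnitude polynomial in $1/\varepsilon$. They depend on the parameters of the algorithm. The second result is an upper bound under assumptions A–C of section 2 and the conventions of section 3. Together they give the worst-case complexity
$$\exp\big(\varepsilon^{-p+o(1)}\big),\qquad p=\frac{\ln(1+b)}{\ln(1/\gamma)}, \tag{1.1}$$
on the class specified in Corollary 1. For $b=1$ and $\gamma=1/2$ we have $p=1$. The third result is that a one-line safeguard gives a polynomial bound under the same assumptions.

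The lower bound comes from a feedback. Each update divides the multiplier of a constraint with positive slack by about $k^b$, where $k$ is the scaling parameter. If this constraint becomes violated later, the algorithm refuses further updates until $k$ has grown to the reciprocal of the multiplier. Along a chain of constraints, each update therefore replaces $k$ by about $k^{1+b}$. One curved constraint then makes a single unconstrained minimization cost a power of $k$.

Examples built against a particular algorithm are in the tradition of [4] and [8]. Freezing the multipliers while the penalty grows goes back to Powell [14]. Small multipliers are a known concern: Ben-Tal and Zibulevsky [2] restrict their relative change, and Tseng and Bertsekas [15] consider penalties inversely proportional to them. Our safeguard is in the same spirit.

Sections 2 and 3 fix the problem class and the algorithm. Section 4 gives the construction and follows the scaling parameter. Sections 5 and 6 prove the lower and the upper bound, and section 7 lists open questions.

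## 2. Problem class and basic assumptions

We minimize a convex function $f$ on $\mathbb R^n$ subject to $m$ constraints $c_i(x)\ge0$ with concave $c_i$. All functions are twice continuously differentiable. We write $\|\cdot\|$ for the maximum norm, $t^\pm=\max\{\pm t,0\}$ and $L(x,\lambda)=f(x)-\sum\lambda_ic_i(x)$. The merit function of [6] is
$$\nu(x,\lambda)=\max\Big\{\|\nabla_xL(x,\lambda)\|,\ \max_ic_i(x)^-,\ \sum_i|\lambda_i||c_i(x)|,\ \max_i\lambda_i^-\Big\}. \tag{2.1}$$
A pair with $\nu\le\varepsilon$ is called an *$\varepsilon$-pair*.

For $D\ge2$, let $\mathcal C(D)$ consist of the problems and starting points $x^0$ with the following properties.

**A.** We have $n,m,\|x^0\|\le D$, and there is $\bar x$ with $\|\bar x\|\le D$ and $c_i(\bar x)\ge1/D$ for all $i$.

**B.** The functions $f,c_i$ and their first and second partial derivatives are bounded in absolute value by $D(1+\|x\|)^4$.

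**C.** $f(x)\ge\|x\|^2/D-D$ for all $x$.

The *standard second order optimality conditions* are linear independence of the active gradients, strict complementarity, and positive definiteness of $\nabla^2_{xx}L$ on the null space of the active gradients.

## 3. Transformations and the PDNRD algorithm

Fix $b\ge1$ and $-1<\tau<0$, and let $a=b(1+\tau)^{-b-1}$. Define $\psi\in C^2(\mathbb R)$ by
$$\psi(0)=0,\qquad \psi'(t)=(1+t)^{-b}\ \ (t\ge\tau),\qquad \psi''(t)=-a\ \ (t\le\tau). \tag{3.1}$$
The cases $b=1,2$ are the logarithmic and hyperbolic modified barriers [11] with the quadratic extrapolation of [1]. They are denoted $\psi_{q_2}$ and $\psi_{q_3}$ in [6].

The derivative $\psi'$ is positive, decreasing and convex. For $t\le0$ we have $1+|t|\le\psi'(t)\le1+a|t|$. For $t\ge0$ we have $\psi'(t)\le(1+t)^{-1}$ and $|\psi''(t)|\le b(1+t)^{-2}$. For $\lambda>0$ and $k>0$ put
$$\mathcal L(x,\lambda,k)=f(x)-k^{-1}\sum_i\lambda_i\psi(kc_i(x)),\qquad \hat\lambda_i=\lambda_i\psi'(kc_i(x)).$$
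Then $\nabla_x\mathcal L(x,\lambda,k)=\nabla_xL(x,\hat\lambda)$, and (3.1) gives
$$\hat\lambda_ic_i^+\le\lambda_i/k,\quad \hat\lambda_i\ge k\lambda_ic_i^-,\quad |\hat\lambda_i-ak\lambda_ic_i^-|\le a\lambda_i,\quad |\hat\lambda_i-\lambda_i|\le\lambda_i\max\{1,akc_i^-\}. \tag{3.2}$$

The primal-dual Newton direction at $(x,\lambda)$ solves
$$\big(\nabla^2_{xx}L(x,\lambda)+k^{-2}I\big)\Delta x-\nabla c(x)^T\Delta\lambda=-\nabla_xL(x,\lambda), \tag{3.3}$$
$$\lambda_i+\Delta\lambda_i=\lambda_i\big(\psi'(kc_i)+k\psi''(kc_i)\nabla c_i^T\Delta x\big). \tag{3.4}$$
Elimination of $\Delta\lambda$ gives
$$M\Delta x=-\nabla_x\mathcal L(x,\lambda,k),\qquad M=\nabla^2_{xx}L(x,\lambda)+k^{-2}I+k\sum_i\lambda_i|\psi''(kc_i)|\nabla c_i\nabla c_i^T. \tag{3.5}$$

The *parameters* are $b,\tau$ and $k_0>0$, $\alpha>1$, $0<\gamma<1$, $\sigma>0$, $0<\eta,\theta<1/2$. We group the operations of [6, Fig. 1] as follows.

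**Step 1.** Set $x:=x^0$, $\lambda:=\lambda_g:=(1,\dots,1)$, $k:=k_0$ and $r:=\nu_0:=\nu(x,\lambda)$.

**Step 2 (trial).** Stop if $r\le\varepsilon$. Otherwise compute the direction at $(x,\lambda)$. If the trial pair $(x+\Delta x,\lambda+\Delta\lambda)$ has $\nu\le\min\{r^{3/2-\theta},1-\theta\}$, take it as the new $(x,\lambda)$, set $r:=\nu(x,\lambda)$ and $k:=\max\{k,r^{-1/2}\}$, and repeat Step 2.

**Step 3 (descent).** With the direction at $(x,\lambda_g)$, choose $t\in(0,1]$ such that
$$\mathcal L(x+t\Delta x,\lambda_g,k)-\mathcal L(x,\lambda_g,k)\le\eta t\,\nabla_x\mathcal L(x,\lambda_g,k)^T\Delta x. \tag{3.6}$$
Set $x:=x+t\Delta x$ and compute $\hat\lambda$ from $x$ and $\lambda_g$. Repeat until
$$\|\nabla_xL(x,\hat\lambda)\|\le\sigma k^{-1}\|\hat\lambda-\lambda_g\|. \tag{3.7}$$

**Step 4 (update).** If $\nu(x,\hat\lambda)\le\gamma r$, set $\lambda:=\lambda_g:=\hat\lambda$, $r:=\nu(x,\lambda)$ and $k:=\max\{k,r^{-1/2}\}$, and go to Step 2. Otherwise set $k:=\alpha k$ and go to Step 3.

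The restriction $\theta<1/2$ makes the test in Step 2 superlinear. It also provides $\gamma_1\in(0,1)$ with $\min\{r^{3/2-\theta},1-\theta\}\le\gamma_1r$ for all $r>0$.

One execution of Step 3 is a *pass*, and a point satisfying (3.7) is a *test point*. The updates of $\lambda_g$ divide the run into *stages* $1,2,\dots$. Let $N(\varepsilon)$ be the number of Newton steps, trial or descent, made until the first $\varepsilon$-pair appears anywhere in the run.

For the upper bound we fix three conventions:

1. The steplength is found by halving from $t=1$.
2. Trial pairs with a negative multiplier are rejected, so that $M$ stays positive definite.
3. Every descent direction is computed at $(x,\lambda_g)$. In [6] the first one reuses the trial direction, which need not be a descent direction when $\lambda\ne\lambda_g$.

The lower bound needs none of them. It allows any steplengths satisfying (3.6), and every trial pair in the part of the run that we use fails the merit test. It therefore applies to the algorithm as printed in [6].

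## 4. Problems with doubly exponential growth of the scaling parameter

We first choose rational constants. Take $\kappa\in(\max\{\gamma,\gamma_1\},1)$ and any $q<\gamma$ so close to $\gamma$ that
$$\alpha q>\gamma,\qquad \kappa/q-1<\alpha(\kappa/\gamma-1). \tag{4.1}$$
Then take $\varphi\in(0,1/2]$ small and $R\ge1$ large, so that
$$\Big(\frac1\varphi-1\Big)q\ge\frac{4a}{\kappa/q-1},\qquad \sigma\max\Big\{\frac1{Rk_0},a\sqrt{\frac2{Rk_0}}\Big\}\le\frac\varphi4,\qquad \frac{1+\sqrt{b/k_0}}R\le\frac\varphi4. \tag{4.2}$$

Let $S\ge10$ be a sufficiently large integer. In the proofs of sections 4 and 5, $C$ denotes constants depending only on the parameters and on $\kappa,q,\varphi,R$, and
$$X=\mathcal O(Y)\quad\text{means}\quad|X|\le C^SY.$$
Let $G=\{Rk_0\alpha^l:l=0,1,\dots\}$. Let $k_1$ be the least element of $G$ exceeding $C_*^S$, and put
$$\delta=\big\lceil(a(1+\varphi)qk_1/\varphi^2)^{1/6}\big\rceil^{-1},\qquad H=\delta^{-3}.$$
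None of the constants $C$ will depend on $C_*$. We choose $C_*$ last, so large that each quantity $\mathcal O(\delta^{1/3})$ below is negligible compared with each lower bound $C^{-S}$ that occurs. Note that $k_1/H^2$ lies between two positive constants.

Define
$$r_j=(1+\varphi)q^j\ \ (j\ge0),\qquad \rho_1=4H,\quad v_1=r_1/\varphi,\qquad \rho_j=\kappa r_{j-1},\quad v_j=r_j\ \ (j\ge2).$$
For $1\le j<i\le S$ put $s_{i,j}=v_j-\rho_{j+1}$ if $i=j+1$, and $s_{i,j}=\rho_{i-1}-\rho_i$ otherwise. This will be, up to a small error, the slack of constraint $i$ at the end of stage $j$. We have $q^i/C\le s_{i,j}\le Cq^i$.

Put $A_1=\varphi/(4H)$ and $\Lambda_{i,1}=1$. For $j=2,\dots,S$ define successively
$$\Lambda_{i,j}=\prod_{l=1}^{j-1}(k_ls_{i,l})^{-b}\ \ (i\ge j),\qquad k_j=\max\Big\{k\in G:\frac{ak\Lambda_{j,j}}{\kappa/q-1}\le\frac14\Big\},$$
and let $A_j$ be $ak_j\Lambda_{j,j}/(\kappa/q-1)$ rounded down to a multiple of $\delta$. Then $1/(5\alpha)\le A_j\le1/4$ for $j\ge2$, and $A_j\rho_j\le1/2$ for all $j$.

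The variables are $x=(y_1,\dots,y_S,w,z)$, and the functions are
$$f=\frac12\sum_{i=1}^SA_i(y_i+\rho_i)^2+\frac{w^2}2+\frac{z^4}4,$$
$$c_1=y_1/H,\qquad c_i=y_i-y_{i-1}\ \ (1<i<S),\qquad c_S=y_S-y_{S-1}+\delta z,$$
$$c_0=w+\delta\big(y_{S-1}+r_{S-1}/2-z^2\big).$$
Our problem is
$$(\mathcal P_S)\qquad\min\{Rf(x)\mid Rc_i(x)\ge0,\ i=0,\dots,S\},\qquad x^0=(-1,0,\dots,0).$$
Without $w$, $z$ and $c_0$ it is a weighted isotonic regression problem.

**Lemma 1.** *Problem $\mathcal P_S$ is convex, has a unique solution and satisfies the standard second order optimality conditions. It belongs to $\mathcal C(D)$ with $D\le CSH$. Moreover, $k_1\le k_2\le\dots\le k_S$ and*
$$k_S\ge H^{(1+b)^{S-2}/2},\qquad k_{S-1}\le k_S^{2/3}. \tag{4.3}$$

*Proof.* Let $z^*\in(0,\delta^{1/3})$ solve $z^3=\delta A_S(\rho_S-\delta z)$. Take $y_1=\dots=y_{S-1}=w=0$ and $y_S=-\delta z^*$. At this point $c_0>0$, while $c_1,\dots,c_S$ are active with independent gradients. The optimality conditions hold with the positive multipliers
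$$\lambda_S=(z^*)^3/\delta,\qquad \lambda_i=\lambda_{i+1}+A_i\rho_i\ \ (1<i<S),\qquad \lambda_1=H(\lambda_2+\varphi).$$
The Hessian of $f$ is positive definite there. Assumption A holds with the point $y_i=i$, $w=1$, $z=0$, and B and C are immediate.

The first condition in (4.2) gives $ak_1\Lambda_{2,2}\le a/s_{2,1}\le(\kappa/q-1)/4$, so $k_2\ge k_1$. For $j\ge2$ the product $k_j\Lambda_{j,j}$ lies between two positive constants, and the bounds on $s_{i,l}$ give $\Lambda_{j+1,j+1}=\mathcal O(\Lambda_{j,j}k_j^{-b})$. Hence $k_{j+1}$ is well defined and $k_{j+1}\ge k_j^{1+b}/H\ge k_j$. Thus $k_{j+1}/H\ge(k_j/H)^{1+b}$. Since $k_2/H\ge\sqrt H$, the first bound in (4.3) follows. In particular $k_S\ge H^{128}$, and $k_{S-1}\le(Hk_S)^{1/2}\le k_S^{2/3}$. ∎

We now divide out the factor $R$. From here to the end of section 5, the letters $k$ and $r$ stand for $Rk$ and $r/R$, and $L,\mathcal L,\nu$ refer to $f$ and $c_i$. Steps 3 and 4 keep their form, with the regularization $k^{-2}$ replaced by $Rk^{-2}$. The initial scaling parameter is $Rk_0\in G$, and the lower bound imposed on $k$ at an update becomes $\sqrt{R/r}$.

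For a multipliers vector $\lambda'$, write $\mu_1=\lambda'_1/H$, $\mu_i=\lambda_i'$ for $i\ne1$, $\mu_{S+1}=0$ and $e=\nabla_xL(x,\lambda')$. Unless stated otherwise, $\lambda'=\hat\lambda$. In components,
$$A_i(y_i+\rho_i)=\mu_i-\mu_{i+1}+\mathbf 1_{\{i=S-1\}}\delta\mu_0+e_i,\qquad i=1,\dots,S, \tag{4.4}$$
$$w=\mu_0+e_w,\qquad z^3+2\delta\mu_0z=\delta\mu_S+e_z. \tag{4.5}$$
We call the $i$th equation in (4.4) *row $i$*. Put $E^2=\sum A_iy_i^2+w^2$ with $E\ge0$. Multiplying the equations by $y_i,w,z$ and adding, we obtain
$$E^2+z^4+\varphi y_1+\sum_{i\ge2}A_i\rho_iy_i+\delta\mu_0\big(z^2+r_{S-1}/2\big)=\sum_{i=0}^S\lambda_i'c_i+e^Tx. \tag{4.6}$$

Let $\beta=\frac12(1-q/\kappa)\min_iA_i\rho_i$, so that $1/\beta=\mathcal O(1)$. We call stage $j$, $2\le j\le S$, *regular* if at its beginning $\lambda=\lambda_g$, $k=k_{j-1}$ and
$$\xi_j:=\max\Big\{|r/r_{j-1}-1|,\ \max_{i\ge j}|\lambda_i/\Lambda_{i,j}-1|\Big\}\le\sqrt\delta, \tag{4.7}$$
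$$\lambda_1/H,\lambda_2,\dots,\lambda_{j-1}\in[\beta,S],\qquad \delta r_{S-1}/4\le\lambda_0\le1, \tag{4.8}$$
$$\|x\|\le2/\varphi,\qquad kc_i(x)\le S/\beta\ \ (1\le i<j),\qquad c_i(x)\ge s_{i,j-1}/2\ \ (i\ge j). \tag{4.9}$$
In such a stage $\lambda_i=\mathcal O(\delta)$ for $i\ge j$. Stage 1 is regular by definition. Direct evaluation gives $\nu(x^0,(1,\dots,1))=1+\varphi+\mathcal O(\delta)$, so $\xi_1=\mathcal O(\delta)$.

In a regular stage $j$ define
$$W=\begin{cases}ak/H^2,&j=1,\\ ak\lambda_j,&j\ge2,\end{cases}\qquad v(k)=\frac{A_j\rho_j}{A_j+W}.$$
For $k\le k_j$ we have $W\le C$. By (3.2), at every $x$,
$$\mu_1=Wy_1^-+\mathcal O(\delta)\ \text{ if }j=1,\qquad \mu_j=Wc_j^-+\mathcal O(\delta)\ \text{ if }j\ge2. \tag{4.10}$$
At $k=k_j$ the construction gives $W=\varphi^2/r_1$ for $j=1$ and $W=(\kappa/q-1)A_j$ for $j\ge2$, up to a relative error $\xi_j+\mathcal O(\delta)$. Together with (4.1), this yields a constant $\bar\gamma>\gamma$ such that
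$$|v(k_j)/v_j-1|\le2\xi_j+\mathcal O(\delta),\qquad (r_j/v_j)\,v(k_j/\alpha)\ge\bar\gamma r_{j-1}. \tag{4.11}$$

The next lemma locates all test points, however they were found.

**Lemma 2.** *Let stage $j$ be regular and let $k_{j-1}\le k\le k_j$. For $j=1$ assume instead $k_1/C\le k\le k_1$. Then every test point has the following properties.*

*1) $\|e\|=\mathcal O(H/k)$. For $1\le i<j$ we have $c_i=\mathcal O(1/k)$, $kc_i\le S/\beta$, $y_i=\mathcal O(H/k)$ and $\mu_i\ge\beta$.*

*2) $y_j=-v(k)+\mathcal O(\delta)$. For $i>j$ we have $y_i=-\rho_i+\mathcal O(\delta)$, $c_i\ge s_{i,j}/2$ and $\mu_i=\mathcal O(1/k)$.*

*3) If $j<S$, then $w,z,\mu_0=\mathcal O(\delta)$ and $\mu_0\ge\delta r_{S-1}/4$. If $j=S$, then $w,z=\mathcal O(1)$, $c_0>0$ and $\mu_0=\mathcal O(H/k)$.*

*4) $\nu(x,\hat\lambda)=(r_j/v_j)v(k)+\mathcal O(\delta)$.*

*Proof.* We begin with a crude bound. Since $\|\lambda\|\le SH$ and $1/k=\mathcal O(H^{-2})$, condition (3.7) gives
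$$\|e\|=\mathcal O\big((1+\|\mu\|)H/k\big)=\mathcal O\big((1+\|\mu\|)/H\big).$$
The equation for $w$ and the sums of rows $i,\dots,S$ give $\|\mu\|=\mathcal O(1+E+\|e\|)$. Hence $\|\mu\|=\mathcal O(1+E)$ and $\|e\|=\mathcal O((1+E)/H)$.

In (4.6) each $\hat\lambda_ic_i$ is at most $\lambda_i/k\le1$. If $y_1<0$, then $\hat\lambda_1c_1\le-ky_1^2/H^2$, because $\lambda_1\ge1$. So $\hat\lambda_1c_1-\varphi y_1\le\mathcal O(1)$ for either sign of $y_1$. Also $\|x\|_1\le\mathcal O(\sqrt H E)+|z|$. Therefore
$$E^2+z^4\le\mathcal O(1+E)+\mathcal O(H^{-1/2})(1+E)(E+|z|).$$
It follows that $E,z,\|\mu\|=\mathcal O(1)$ and $\|e\|=\mathcal O(H/k)=\mathcal O(\delta^3)$.

1) Let $1\le i<j$. By (3.2) and (4.8), $c_i^-\le\hat\lambda_i/(k\lambda_i)=\mathcal O(1/k)$, and so $y_i\ge-\mathcal O(H/k)$. Row $i$ gives $\mu_i\ge A_i\rho_i-\mathcal O(\delta)\ge\beta$. Then $kc_i\le\lambda_i/\hat\lambda_i\le S/\beta$, and the remaining claims follow.

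2) By 1) and (4.10), row $j$ reads
$$A_j(y_j+\rho_j)-Wy_j^-=-\mu_{j+1}+\mathcal O(\delta). \tag{4.12}$$
For $y_j\ge0$ the left side is at least $A_j\rho_j$, which is impossible. For $y_j<0$ it equals $(A_j+W)(y_j+v(k))$, and $A_j+W\ge1/C$. Thus $y_j\le-v(k)+\mathcal O(\delta)$. By (4.11) and the monotonicity of $v$, the inequality
$$y_{i-1}\le-\rho_i-\tfrac23s_{i,j} \tag{4.13}$$
holds for $i=j+1$, if $j<S$.

Suppose (4.13) holds for some $i$. If $\mu_i\le\delta$, row $i$ gives $y_i\le-\rho_i+\mathcal O(\delta)$. If $\mu_i>\delta$, then $c_i\le1/(k\delta)$, so $y_i\le y_{i-1}+\mathcal O(\delta)\le-\rho_i$. By induction, both (4.13) and $y_i\le-\rho_i+\mathcal O(\delta)$ hold for all $i>j$.

Now go backwards from $i=S$. If $\mu_{i+1}\le\delta$, row $i$ gives $y_i\ge-\rho_i-\mathcal O(\delta)$. Then $c_i\ge s_{i,j}/2$ by (4.13), and $\mu_i=\mathcal O(1/k)\le\delta$ by (3.2). This proves the claims for $i>j$. Finally, (4.12) gives $y_j=-v(k)+\mathcal O(\delta)$.

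3) By (4.5), $|z|^3\le\delta\mu_S+\|e\|$. Let $j<S$. Then $z=\mathcal O(\delta)$ and
$$c_0=\mu_0+\delta(y_{S-1}+r_{S-1}/2)+\mathcal O(\delta^3),$$
where $y_{S-1}+r_{S-1}/2\le-r_{S-1}/3$ by 2). Since $c_0^-\le\mu_0/(k\lambda_0)=\mathcal O(\delta^5)$, we get $\mu_0\ge\delta r_{S-1}/4$. Then $c_0^+\le\lambda_0/(k\mu_0)=\mathcal O(\delta^5)$, so $\mu_0,w=\mathcal O(\delta)$.

For $j=S$ we have $y_{S-1}=\mathcal O(\delta)$, $z^2=\mathcal O(\delta^{2/3})$ and $w\ge-\|e\|$. Hence $c_0\ge\delta r_{S-1}/4$ and $\mu_0\le1/(kc_0)=\mathcal O(H/k)$.

4) The gradient and all constraints other than $c_j$ contribute $\mathcal O(\delta)$ to (2.1). Row $j$ gives
$$\mu_j=A_j(\rho_j-v(k))+\mathcal O(\delta). \tag{4.14}$$
For $j\ge2$ we have $\mu_j<1$, so the violation $v(k)+\mathcal O(\delta)$ determines $\nu$. For $j=1$ the violation is $\mathcal O(\delta)$, and the complementarity term is $\varphi v(k)+\mathcal O(\delta)$. ∎

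Next we show that the full Newton step does not help.

**Lemma 3.** *Let $(x',\lambda')$ be the trial pair at the beginning of a regular stage. If all $\lambda_i'\ge-1$, then one of the first three terms of $\nu(x',\lambda')$ exceeds $\min\{\gamma_1r,1/R\}$.*

*Proof.* Suppose not. In this proof $y,w,z,\mu,e,E$ refer to $(x',\lambda')$, and $c_i'=c_i(x')$. The constraints with $i\ge1$ are linear, so (3.4) becomes
$$\lambda_i'=\lambda_i\big(\psi'(t_i)+\psi''(t_i)(kc_i'-t_i)\big),\qquad t_i=kc_i(x). \tag{4.15}$$

Let $j=1$, so that $k=Rk_0$ and $t_2=k$. Convexity of $\psi'$ gives $\lambda_1'\le\psi'(kc_1')\le1+ak_0$. If $\lambda_2'<0$, then $|\lambda_2'|\le bc_2'/k$, and $|\lambda_2'|c_2'\le1/R$ yields $|\lambda_2'|\le\sqrt{b/k_0}/R$. Row 1 and (4.2) now give
$$3\varphi/4\le\varphi(1+c_1'/4)=\mu_1-\mu_2+e_1\le\varphi/4+\mathcal O(\delta),$$
a contradiction.

Let $j\ge2$ and $1\le i<j$. Replacing $t_i$ by $\max\{t_i,\tau\}$ does not change (4.15). Since $t_i\le S/\beta$, the inequality $kc_i'\le2\tau$ implies
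$$\lambda_i'\ge\tfrac12\lambda_i|\psi''(S/\beta)|\,k|c_i'|.$$
Together with $|\lambda_i'c_i'|\le1$, this gives $(c_i')^-=\mathcal O(1/k+(k\lambda_i)^{-1/2})$ in all cases. As $k\lambda_1\ge\beta Hk_1$, we obtain $y_1\ge-\mathcal O(H^{-1/2})$, and then $y_{j-1}\ge-\mathcal O(\delta)$.

The $y$- and $w$-components of $\nabla_xL$ are affine in $(x,\lambda)$. By (3.3), the corresponding components of $e$ equal those of $-Rk^{-2}(x'-x)$. We also have $|e_z|\le1$, $\mu_0\ge-1$ and $\|x\|\le2/\varphi$. Thus (4.6) gives
$$E^2+z^4+\varphi|y_1|\le\mathcal O(1+E)+\mathcal O(H^{-3})E^2+\delta z^2+|z|.$$
Hence $x'$ and $\mu_0$ are $\mathcal O(1)$. For $i\ge j$, (4.9) and (4.15) give
$$|\lambda_i'|\le\lambda_i\big(1+b|c_i'-c_i(x)|/c_i(x)\big)=\mathcal O(\delta).$$
Row $j$ then yields $y_j=-\rho_j+\mathcal O(\delta)$. Therefore $(c_j')^-\ge\kappa r_{j-1}-\mathcal O(\delta)>\gamma_1r$, a contradiction. ∎

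The intermediate descent iterates cannot be accurate either.

**Lemma 4.** *In a regular stage $j$ with $k\le k_j$, we have $\nu(x,\hat\lambda)>r_S/S^2$ for every $x$.*

*Proof.* Suppose $\nu\le\omega:=r_S/S^2$. Row 1 gives $\mu_1\ge\varphi/2$, so complementarity gives $|y_1|\le2\omega/\varphi$. For $j=1$ this contradicts (4.10).

For $j\ge2$, identity (4.6) gives $E,z=\mathcal O(1)$, and hence $\mu_0=\mathcal O(1)$. All violations are at most $\omega$, so $y_j\ge-CS\omega-\mathcal O(\delta)$ and $\mu_j\le C\omega+\mathcal O(\delta)$. Row $j$ gives
$$r_S/(5\alpha)\le A_j\rho_j\le CS\omega+\mathcal O(\delta),$$
which is false for large $S$. ∎

Put $\varepsilon_S=Rr_S/S^2$. This accuracy refers to $\mathcal P_S$ before normalization.

**Proposition 1.** *Each stage $j\le S$ that the run enters is regular and rejects its trial pair. It produces no $\varepsilon_S$-pair while $k\le k_j$. The test of Step 4 fails for $k<k_j$ and succeeds for $k=k_j$.*

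*Proof.* We use induction on $j$. Let stage $j$ be regular. A trial pair that is accepted, or is an $\varepsilon_S$-pair, has merit value at most $\min\{\gamma_1Rr,1\}$ before normalization. Lemma 3 excludes this. Lemma 4 excludes the other $\varepsilon_S$-pairs.

Suppose the test of Step 4 succeeds in stage 1. Then $\nu<2$, and (3.2) gives $k(c_i^-)^2\le2$ for all $i$. By (3.2), (3.7) and (4.2), $\|e\|\le\varphi/4$. Since $c_1\ge-2$, row 1 gives
$$\varphi H/4\le\hat\lambda_1\le1+a\sqrt{2k}.$$
So $k\ge k_1/C$, and smaller values of $k$ need no further attention.

During any stage, $k$ runs through consecutive elements of $G$. By Lemma 2 and (4.11), test points satisfy $\nu\ge\bar\gamma r_{j-1}-\mathcal O(\delta)>\gamma r$ for $k\le k_j/\alpha$. For $k=k_j$ they satisfy $\nu=qr_{j-1}(1+\mathcal O(\sqrt\delta))<\gamma r$. The update leaves $k=k_j$, because the new value of $\sqrt{R/r}$ is $\mathcal O(1)$.

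It remains to show that stage $j+1\le S$ is regular. Conditions (4.9) and the bounds on $\lambda_0$ follow from Lemma 2. The other lower bounds in (4.8) follow from Lemma 2 and (4.14). The upper bounds follow by summing rows $i,\dots,j$, since $A_l\rho_l\le1/2$.

For $i>j$ the new multiplier is $\lambda_i(1+k_jc_i)^{-b}$. Here $c_i=s_{i,j}+\mathcal O(\delta)$ for $i>j+1$, and $c_{j+1}=v(k_j)-\rho_{j+1}+\mathcal O(\delta)$. Since $v_j/s_{j+1,j}\le1/(1-\kappa)$, (4.11) and part 4) of Lemma 2 give
$$\xi_{j+1}\le C\xi_j+\mathcal O(\delta).$$
All constants were derived from (4.7)–(4.9) alone, so they are the same in every stage. After at most $S$ applications of this inequality we still have $\xi_{j+1}=\mathcal O(\delta)\le\sqrt\delta$. ∎

## 5. Lower bound for the number of Newton steps

In stage $S$ the constraint $c_0$ has positive slack at test points and contributes almost no curvature to $\mathcal L$. The matrix $M$, however, still contains its curvature with the old multiplier. This makes the steps in $z$ very short.

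**Theorem 1.** *Fix a transformation (3.1) and the other parameters. There is a constant $C_1$ such that for every large $S$ the following hold.*

*1) Problem $\mathcal P_S$ is a convex program in $S+2$ variables with a quartic objective, $S$ linear constraints and one quadratic constraint. It satisfies the standard second order optimality conditions. Its coefficients are rational with at most $C_1S$ bits, it belongs to $\mathcal C(C_1^S)$, and $\nu_0\le C_1$.*

*2) The accuracy $\varepsilon_S$ is at least $C_1^{-S}$. Started at $x^0$, with any steplengths satisfying (3.6), PDNRD produces no $\varepsilon_S$-pair before its scaling parameter exceeds $2^{(1+b)^S}$, and*
$$N(\varepsilon_S)\ge2^{(1+b)^S}.$$

*Moreover, let $p'<p$, with $p$ from (1.1). There is $C_2$ such that for every small $\varepsilon>0$ one of these problems belongs to $\mathcal C(\varepsilon^{-C_2})$, has at most $C_2\ln(1/\varepsilon)$ variables and $\nu_0\le C_2$, and satisfies $N(\varepsilon)\ge\exp(\varepsilon^{-p'})$.*

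*Proof.* Part 1) follows from the construction and Lemma 1.

Let $K=k_S$, so that $K\ge H^{128}$. Choose $k\in G$ with $K^{2/3}\le k<\alpha K^{2/3}$, and put $k'=\alpha k$. By (4.3), $k_{S-1}\le k<k'<k_S$. By Proposition 1, no $\varepsilon_S$-pair can appear until stage $S$ has completed the passes with parameters $k$ and $k'$. If it never completes them, there is nothing to prove.

Let $x$ and $x'$ be the end points of these two passes. Let $N'$ be the number of steps in the second pass, which leads from $x$ to $x'$. We compare the distance it covers with the decrease of $\mathcal L$ available to it.

First we estimate the distance. The ratio of $W=ak\lambda_S$ to $K^{-1/3}$ lies between two positive constants. By Lemma 2, $c_S=-\rho_S+\mathcal O(\delta)$ at both points. Thus (3.2) gives $\mu_S=W\rho_S(1+\mathcal O(\delta))$ at $x$, and the same with $\alpha W$ at $x'$. By (4.5) and Lemma 2, $z^3=\delta\mu_S+\mathcal O(H/k)$. Since $H/k\le\delta^2W$,
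$$z^3=\delta W\rho_S(1+\mathcal O(\delta)),\qquad (z')^3=\alpha\delta W\rho_S(1+\mathcal O(\delta)).$$
Therefore
$$(z'-z)^2\ge C^{-S}\delta^{2/3}K^{-2/9}. \tag{5.1}$$

Next we estimate the decrease. Write $\mathcal L_k=\mathcal L(\cdot,\lambda,k)$. Concavity of $\psi$ and $\psi(0)=0$ give $\mathcal L_{k'}\ge\mathcal L_k$. Convexity of $\mathcal L_k$ and Lemma 2 give
$$\mathcal L_k(x)-\mathcal L_{k'}(x')\le\mathcal L_k(x)-\mathcal L_k(x')\le\|\nabla\mathcal L_k(x)\|\,\|x-x'\|_1=\mathcal O(H/k).$$
Now consider
$$\mathcal L_{k'}(x)-\mathcal L_k(x)=\sum_i\lambda_i\big(\psi(kc_i)/k-\psi(k'c_i)/k'\big).$$
A term with $c_i\ge0$ is at most $\lambda_i\ln(1+kc_i)/k=\mathcal O(Hk^{-1}\ln k)$. A term with $c_i<0$ is at most $\lambda_i|c_i|\psi'(k'c_i)\le a\alpha\hat\lambda_i|c_i|$. This is $\mathcal O(H/k)$ for $1\le i<S$ and $\mathcal O(W)$ for $i=S$, while $c_0>0$. Altogether,
$$\mathcal L_{k'}(x)-\mathcal L_{k'}(x')=\mathcal O(K^{-1/3}). \tag{5.2}$$

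Finally we bound a single step. At every point,
$$M\succeq\nabla^2_{xx}L=\operatorname{diag}(A_1,\dots,A_S,1,3z^2+2\delta\lambda_0).$$
By (3.5), (3.6) and $t\le1$, each step decreases $\mathcal L_{k'}$ by at least
$$\eta t\,\Delta x^TM\Delta x\ge2\eta\delta\lambda_0(t\Delta z)^2.$$
We sum over the pass and apply the Cauchy–Schwarz inequality:
$$\mathcal L_{k'}(x)-\mathcal L_{k'}(x')\ge2\eta\delta\lambda_0(z'-z)^2/N'.$$
Since $\lambda_0\ge\delta r_{S-1}/4$, (5.1), (5.2) and (4.3) yield
$$N'\ge C^{-S}\delta^{8/3}K^{1/9}\ge K^{1/9}/H\ge K^{1/10}\ge H^{(1+b)^{S-2}/20}\ge2^{(1+b)^S}.$$
The scaling parameter before normalization is $k/R>K^{1/10}$. This proves 2).

For the last statement choose $q$ so that, in addition, $\ln(1+b)/\ln(1/q)>p'$. Take the largest $S$ with $\varepsilon_S\ge\varepsilon$. Then $S=(1+o(1))\ln(1/\varepsilon)/\ln(1/q)$, and $N(\varepsilon)\ge N(\varepsilon_S)\ge\exp(\varepsilon^{-p'})$ for small $\varepsilon$. ∎

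*Remark 1.* Proposition 1 does not depend on how test points are computed. If Step 3 is replaced by any other procedure that ends with (3.7), including exact minimization, the scaling parameter still becomes doubly exponential. The number of minimizations is then exponential in $S$.

*Remark 2.* The Hessians in $\mathcal P_S$ are Lipschitz on bounded sets, so the local 1.5-Q-superlinear estimate of [6, Theorem 1] applies to it. Theorem 1 above concerns the work done before that estimate takes effect.

## 6. Upper bound and a safeguarded method

By *safeguarded PDNRD* we mean the algorithm in which a successful Step 4, after computing the new $r$, sets
$$(\lambda_g)_i:=\max\big\{\hat\lambda_i,\ \min\{1,r^2\}\big\}. \tag{6.1}$$
The assignment $\lambda:=\hat\lambda$ and Step 2 stay as they are.

**Theorem 2.** *Fix a transformation (3.1) and the other parameters, and adopt the three conventions of section 3. There is $C$ such that on $\mathcal C(D)$, for $0<\varepsilon<\min\{1,\nu_0\}$, PDNRD satisfies*
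$$\ln N(\varepsilon)\le C(\nu_0/\varepsilon)^p\ln(D/\varepsilon),$$
*and safeguarded PDNRD satisfies $N(\varepsilon)\le(D/\varepsilon)^C$.*

*Proof.* We consider the run before its first $\varepsilon$-pair. The letter $P$ denotes bounds of the form $(D/\varepsilon)^C$, with $C$ depending only on the parameters. Throughout, $\varepsilon<r\le\nu_0\le P$.

For $\lambda'\ge0$ put $g=\nabla_xL(x,\lambda')$. Convexity gives $L(\bar x,\lambda')\ge L(x,\lambda')+g^T(\bar x-x)$. By A–C,
$$\frac{\|x\|^2+\|\lambda'\|_1}D+\sum_i\lambda_i'c_i^-\le P+\sum_i\lambda_i'c_i^++P\|g\|(1+\|x\|). \tag{6.2}$$
Hence every pair accepted in Step 2 or Step 4 has norm at most $P$, and $\|\lambda_g\|\le P$.

We first bound the scaling parameter. Let $\ell\le1$ be the smallest component that $\lambda_g$ has had so far. At a test point put $u=\max_ic_i^-$. By (3.2) and (3.7),
$$\sum\hat\lambda_ic_i^-\ge k\ell u^2,\qquad \sum\hat\lambda_ic_i^+\le P/k,\qquad \|g\|\le P(u+1/k).$$
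We insert these bounds in (6.2) and absorb the terms containing $\|x\|$ into $\|x\|^2/D$. This gives
$$\|\hat\lambda\|_1/D+k\ell u^2\le P(1+u^2).$$
If $k\ell$ is at least twice this $P$, then $\|\hat\lambda\|_1\le P$ and $u^2\le P/(k\ell)$. In that case $\nu(x,\hat\lambda)\le P(k\ell)^{-1/2}$. Since $\nu>\varepsilon$, we have $k\ell\le P$ at every test point. Also $r^{-1/2}\le\varepsilon^{-1/2}$, so at all times
$$k\le P/\ell. \tag{6.3}$$

At an update $c_i(x)\le P$. The new value of $\ell$ is therefore at least $\ell(1+kP)^{-b}\ge\ell^{1+b}/P$. After $s$ updates, $\ln(1/\ell)\le(1+b)^s\ln P$. Since $\gamma^s\nu_0>\varepsilon$,
$$\ln(1/\ell)\le(\nu_0/\varepsilon)^p\ln P. \tag{6.4}$$
With the safeguard (6.1) we have $\ell\ge\varepsilon^2$ instead.

Let $\ell_*$ be the resulting lower bound on $\ell$, and let $Q$ denote bounds of the form $(D/(\varepsilon\ell_*))^C$. It remains to show $N(\varepsilon)\le Q$. By (6.3) and the bound on $s$, there are at most $Q$ passes. There are at most $Q$ trial steps, because each one either reduces $r$ by the factor $\gamma_1$ or is followed by a pass.

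Put $\chi(t)=t-\psi(t)\ge0$. This function is comparable to $t^2$ for $t\le1$ and to $t$ for $t\ge1$, so $\chi(\alpha t)\le C\chi(t)$. Concavity gives $c_i(x)\le P(1+\|x\|)$. Hence, for a suitable fixed $P$, we have $L(x,\lambda_g)+P\ge\|x\|^2/(2D)$. Consider
$$U=\mathcal L(x,\lambda_g,k)+P=\big(L(x,\lambda_g)+P\big)+k^{-1}\sum_i(\lambda_g)_i\chi(kc_i).$$
It is at most $Q$ when the first pass of a stage begins. It decreases in descent steps, and it grows by at most a constant factor when $k$ is multiplied by $\alpha$. By (6.3), $0\le U\le Q$ and $\|x\|\le Q$ in every pass.

Consequently $k^{-2}I\preceq M\preceq QI$, $\|\Delta x\|\le Q$, and $\|\nabla^2_{xx}\mathcal L\|\le Q$ on the segment from $x$ to $x+\Delta x$. By Taylor's formula, halving ends with $t\ge1/Q$. Each descent step thus reduces $U$ by at least $\|\nabla_x\mathcal L\|^2/Q$.

Consider a descent iterate with $\nu>\varepsilon$ at which (3.7) fails. Either $\|\nabla_x\mathcal L\|>\varepsilon$, or $|c_i|\ge1/Q$ for some $i$, because $\|\hat\lambda\|\le Q$. In the second case $|\psi'(t)-1|\ge\frac12\min\{1,|t|\}$ gives
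$$\|\nabla_x\mathcal L\|>\sigma k^{-1}\|\hat\lambda-\lambda_g\|\ge1/Q.$$
Hence every step of a pass after the first reduces $U$ by at least $1/Q$, and a pass has at most $Q$ steps. So $N(\varepsilon)\le Q$, and both claims follow. ∎

**Corollary 1.** *Under the conventions of Theorem 2, let $N^*(\varepsilon)$ be the supremum of $N(\varepsilon)$ for PDNRD over all members of $\mathcal C(D)$ with $\ln D\le\ln^2(1/\varepsilon)$ and $\nu_0\le\ln(1/\varepsilon)$. Then*
$$\lim_{\varepsilon\to0}\frac{\ln\ln N^*(\varepsilon)}{\ln(1/\varepsilon)}=\frac{\ln(1+b)}{\ln(1/\gamma)}.$$

*Proof.* Theorem 2 gives $\ln N^*(\varepsilon)\le\varepsilon^{-p-o(1)}$. For each $p'<p$ and all small $\varepsilon$, the class contains the problem from the last statement of Theorem 1. ∎

## 7. Concluding remarks

For the transformations (3.1), the worst-case exponent of PDNRD is set by two numbers: the decay rate $b$ of $\psi'$ and the reduction factor $\gamma$. The other parameters do not affect it. A faster decay of inactive multipliers makes the worst case worse, and so does a more permissive update test.

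The problems $\mathcal P_S$ are tuned to the parameters and contain one poorly scaled constraint. They do not contradict the good numerical results in [6]. They show that these results cannot be explained by a bound polynomial in the dimension, the magnitude of the data and $1/\varepsilon$. The safeguard (6.1) restores such a bound on $\mathcal C(D)$. We have not optimized its degree, and we have not repeated the asymptotic analysis of [6] for the safeguarded method.

The construction uses the linear growth of $\psi'$ at $-\infty$, a power decay at $+\infty$ and a common scaling parameter. The corresponding questions for unextrapolated transformations, for the exponential transformation and for the vector scaling of [12] are not settled here.
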